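\documentclass[a4paper,11pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\makeatletter
\def\ps@pprintTitle{\let\@oddhead\@empty\let\@evenhead\@empty
  \let\@oddfoot\@empty\let\@evenfoot\@oddfoot}
\makeatother
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\SA}{\mathrm{SA}}
\newcommand{\proj}{\mathrm{proj}}
\newcommand{\TL}{\mathcal{T}_L}
\newcommand{\zZ}{\mathbb{Z}}
\newcommand{\eE}{\mathbb{E}}
\newcommand{\pP}{\mathbb{P}}

\begin{document}
\begin{frontmatter}

\title{Na\"{i}ve Envelopes in Overpredictive Signal Analytics:\\
Counterexamples and Corrected Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In overpredictive signal analytics, a client replaces its signal by an
envelope, which is a trigonometric polynomial of degree at most $L$ lying above
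the signal. The na\"{i}ve envelope is the truncated Fourier series raised by a
constant. The main theorem of Anavangot (arXiv:2410.01399) asserts that this
envelope is asymptotically optimal in ${\cal L}_2$ when the discarded Fourier
coefficients have modulus $|k|^{-p}$, and exactly optimal in ${\cal L}_1$ when
the coefficients are non-negative and symmetric. We show that both assertions
are false, so the theorem has no proof as stated, and we give a short
elementary proof of a corrected theorem for the same two classes. In the first
class, with $p>1$ fixed, the optimal squared error has order $L^{1-2p}$, and
the na\"{i}ve envelope loses a factor of order $L$ in the worst case. In the
second class, with summable coefficients, it loses at most a factor $2L+1$, and
it is optimal exactly when the discarded frequencies have a common divisor
larger than $L$. For random signals with discarded coefficients at most
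$|k|^{-p}$ in modulus, $p>1$, and a bounded amplitude density, we also recover
the rate claimed for distribution function estimates, with a larger constant.
\end{abstract}
\end{frontmatter}

\section{Introduction}

A planner who collects compressed demand curves from household meters may need
every reported curve to lie above the true one. Anavangot~\cite{Anavangot:2024}
studies this task in a federated model, where each client sends the $2L+1$
Fourier coefficients of an \emph{envelope} of its signal. The best envelope is
the solution of a convex program. A cheaper, \emph{na\"{i}ve}, envelope is
obtained by truncating the Fourier series and adding the largest absolute
truncation error. This raises the question, \textit{how much accuracy does a
client give up by using the na\"{i}ve envelope?}

Let $a[k]$ be the Fourier coefficients of the signal $f$. Write $\SA_q$ and
$\SA'_q$ for the error $\int_0^1|\widehat f-f|^q$ of the optimal and of the
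na\"{i}ve envelope $\widehat f$. The main theorem of that
paper~\cite[Theorem~1]{Anavangot:2024} makes two claims about signals that it
describes as $p$-times differentiable.
\begin{enumerate}
\item[(A)] If $|a[k]|=|k|^{-p}$ for $|k|>L$, then
  $1\le \SA'_2/\SA_2\le(1+1/L)^{2p-1}$.
\item[(B)] If $a[k]=a[-k]\ge0$ for all $k$, then
  $\SA_1=\SA'_1=2\sum_{k>L}a[k]$.
\end{enumerate}
Our aim was a simpler proof of this theorem. That aim cannot be met, because
both claims are false. For (B), take $L=1$ and observe that
\begin{align}
f(t)=\cos4\pi t+\cos6\pi t=2\cos5\pi t\,\cos\pi t\le 1+\cos^2\pi t
=\tfrac32+\tfrac12\cos2\pi t. \label{eq:small}
\end{align}
The right side is an envelope of degree $1$ and $f$ has mean zero. Hence
$\SA_1\le 3/2$, whereas (B) asserts $\SA_1=2$. We therefore prove a corrected
theorem instead. The proof needs only Parseval's identity, the positivity of
the Fej\'er kernel, and averaging over equally spaced points.

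The contributions are as follows.
\begin{itemize}\itemsep1ex
\item For $p>1$ and $|a[k]|=|k|^{-p}$ beyond $L$, we show that $\SA_2$ has
  order $L^{1-2p}$ and that $\SA'_2/\SA_2=O(L)$, with explicit constants
  depending on $p$. Positive coefficients attain the order $L$, and they
  violate (A) whenever $L\ge13p^2$.
\item For summable, non-negative and symmetric coefficients, we determine
  exactly when (B) holds. We also prove $\SA'_1\le(2L+1)\SA_1$ on this class,
  and show that no factor below $L+1$ is valid.
\item For random signals with coefficients bounded by $|k|^{-p}$ beyond $L$,
  $p>1$, and with a bounded amplitude density, we bound the error in the
  cumulative distribution function (CDF) by $O(L^{-(2p-1)/3})$. This is the
  rate stated in~\cite[Theorem~2]{Anavangot:2024}, with a larger constant.
\end{itemize}

\subsection{Prior Literature}

Kumar~\cite{Kumar:2017} formulated Fourier envelopes for TV white space
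databases and analyzed the effect of sampling the constraint. The federated
version is due to Anavangot and Kumar~\cite{Anavangot:2020}, and was extended
in~\cite{Anavangot:2024}, where the na\"{i}ve scheme is attributed to
Maheshwari and Kumar~\cite{Maheshwari:2016}.

In approximation theory the subject is known as one-sided approximation.
Ganelius~\cite{Ganelius:1956} studied the trigonometric problem in
${\cal L}_1$, and Andreev, Popov and Sendov~\cite{Andreev:1979} proved
Jackson-type theorems for it (see also~\cite{Sendov:1988}). Our upper bound on
$\SA_2$ is an estimate of this type. We derive it directly and do not claim its
order as new. Building majorants from the Fej\'er kernel, and certifying
optimality by an average over equally spaced points, are both classical ideas;
see Vaaler~\cite{Vaaler:1985} and Carneiro~\cite{Carneiro:2008}.

Some known exact results already conflict with (B). For even integers $p\ge2$
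and $a[k]=|k|^{-p}$, $k\neq0$, the extremal polynomials for the Bernoulli
functions~\cite[Theorem~1]{Carneiro:2008} give $\SA_1=2\zeta(p)/(L+1)^p$, where
$\zeta$ is the Riemann zeta function. This is smaller than the value in (B).
Babenko and Naum~\cite{Babenko:2016} solve the ${\cal L}_1$ problem for a
family containing the Poisson kernel, so the optimal envelope in
Section~\ref{sec:poisson} is also known. We are not aware of an earlier
correction of (A) or (B). Our proofs use none of the results cited here.

\section{Signal Model and Background Concepts}

\subsection{Fourier Representation}

Fix an integer $L\ge1$, and put $N=L+1$ and $\phi_k(t)=\exp(j2\pi kt)$. A
\emph{signal} is a real function $f=\sum_{k\in\zZ}a[k]\phi_k$ with
$\sum_k|a[k]|<\infty$. In particular $a[-k]=\overline{a[k]}$. Integrals, norms
and convolutions are taken over one period. Let $\TL$ be the space of real
trigonometric polynomials of degree at most $L$. The projection of $f$, its
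tail, and the energy of the tail are
\begin{align*}
f_{\proj}=\sum_{|k|\le L}a[k]\phi_k,\qquad r=f-f_{\proj},\qquad
E=\|r\|_2^2=2\sum_{k\ge N}|a[k]|^2 .
\end{align*}

\subsection{Problem Formulation}

An envelope is a polynomial $\widehat f\in\TL$ with $\widehat f\ge f$
everywhere. Equivalently, $\widehat f=f_{\proj}+g$ with $g\in\TL$ and $g\ge r$,
and we call such a $g$ \emph{feasible}. The error $\widehat f-f=g-r$ is
non-negative, and $r$ is orthogonal to $\TL$. The optimal errors are therefore
\begin{align}
\SA_1=\min_{g\text{ feasible}}\int_0^1 g,\qquad
\SA_2=E+\min_{g\text{ feasible}}\|g\|_2^2 . \label{eq:opt}
\end{align}
These agree with equations (4), (5) and (7) of~\cite{Anavangot:2024}.

\section{An Algorithm for Envelope Construction}\label{sec:algo}

To show that the na\"{i}ve envelope is wasteful, we need a competitor that is
large only where the tail is large. We build one from the Fej\'er kernel
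\begin{align*}
K=\sum_{|k|\le L}\Big(1-\frac{|k|}{N}\Big)\phi_k
 =\frac1N\Big|\sum_{k=0}^{L}\phi_k\Big|^2\ \ge\ 0 .
\end{align*}
\begin{enumerate}
\item Cut the positive frequencies of the tail into blocks of length $N$,
  \[ P_m=\sum_{k=mN}^{mN+L}a[k]\phi_k,\qquad m=1,2,\ldots \]
\item Shift each block by its centre $c_m=mN+\lfloor N/2\rfloor$, and divide by
  the coefficients of $K$,
  \[ Q_m=\sum_{k=mN}^{mN+L}\frac{a[k]}{1-|k-c_m|/N}\,\phi_{k-c_m}. \]
\item Return $f_{\proj}+g$, where $g=2\sum_{m\ge1}K*|Q_m|$.
\end{enumerate}

\begin{lemma}\label{lem:block}
For every signal, this $g$ is feasible and
$\|g\|_2\le4\sum_{m\ge1}\|P_m\|_2$.
\end{lemma}
The proof is in~\ref{app:main}.

\section{Performance Bounds on Envelope Approximation}

\subsection{The Na\"{i}ve Envelope}

The na\"{i}ve envelope~\cite[eq.~(12)]{Anavangot:2024} takes for $g$ the
constant $C_0=\|r\|_\infty$. Its errors are
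\begin{align}
\SA'_1=C_0,\qquad \SA'_2=E+C_0^2 . \label{eq:naive}
\end{align}
Since this $g$ is feasible, $\SA_q\le\SA'_q$ for $q=1,2$.

\subsection{Comparison with the Optimal Envelope}

The following result replaces (A) and (B). Recall that $N=L+1$.

\begin{theorem}\label{th:main}
Let $f$ be a signal and let $L\ge1$.
\begin{enumerate}
\item[(i)] Suppose that $p>1$ and $|a[k]|=|k|^{-p}$ for $|k|>L$. Then
\begin{gather}
\frac{2}{2p-1}\,N^{1-2p}\le\SA_2\le18\,\zeta(p)^2N^{1-2p},\label{eq:rate}\\
1\le\frac{\SA'_2}{\SA_2}\le1+2(2p-1)\zeta(p)^2N .\label{eq:ratio}
\end{gather}
The upper bound in \eqref{eq:rate} needs only $|a[k]|\le|k|^{-p}$ for $|k|>L$.
If $a[k]=|k|^{-p}$ for $|k|>L$, then also
\begin{align}
\frac{\SA'_2}{\SA_2}\ge\frac{2N}{9p^2}. \label{eq:lower}
\end{align}
\item[(ii)] Suppose that $a[k]=a[-k]\ge0$ for $k>L$. Then
\begin{align}
\SA_1\le\SA'_1=2\sum_{k>L}a[k]\le(2L+1)\,\SA_1 . \label{eq:L1}
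\end{align}
Moreover, $\SA_1=\SA'_1$ if and only if some integer $d>L$ divides every
element of $S=\{k>L:a[k]>0\}$.
\end{enumerate}
\end{theorem}
The proof is in~\ref{app:main}, together with that of the next statement.

\begin{corollary}\label{cor:false}
The upper bound in (A) fails whenever $p>1$, $L\ge13p^2$ and $a[k]=|k|^{-p}$
for $|k|>L$. Claim (B) fails for every $L\ge1$ and every signal in its class
with $a[L+1]>0$ and $a[L+2]>0$.
\end{corollary}

\noindent\textit{Remark}: The argument in~\cite[Appendix~A]{Anavangot:2024}
breaks at three steps. First, its bound $\frac{2}{2p-1}L^{1-2p}$ for $\SA'_2$
accounts for $E$ but not for the term $C_0^2$ in \eqref{eq:naive}. Second, it
passes from $g\ge r$ to $\|g\|_2\ge\|r\|_2$, although $r$ changes sign. Third,
its lower bound for $\SA_1$ sets the non-constant coefficients of the envelope
equal to those of $f$, which restricts the minimum in \eqref{eq:opt} to
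constant $g$.

\subsection{CDF of the Envelope and the Effect of Subsampling}

The CDF bounds in~\cite[Theorems~2 and~3]{Anavangot:2024} are derived from the
incorrect estimate of the na\"{i}ve error. Their rate in $L$ can be obtained
from \eqref{eq:rate} instead. Let $X=\sum_kA[k]\phi_k$ be a random signal. Let
$Y\in\TL$ minimize $\|Y-X\|_2$ subject to $Y(t)\ge X(t)$, where the constraint
is imposed either for all $t$, or only for $t\in\{0,1/n,\ldots,1\}$. Let $T$ be
uniform on $[0,1]$ and independent of $X$, and let $F_X$ and $F_Y$ be the CDFs
of $X(T)$ and $Y(T)$.

\begin{theorem}\label{th:cdf}
Suppose that $p>1$, that almost surely $|A[k]|\le|k|^{-p}$ for $|k|>L$, and
that $X(T)$ has a density bounded by $M$. Then, for either form of the
constraint and every $n\ge1$,
\begin{align*}
\sup_x|F_X(x)-F_Y(x)|\le\frac{\big(54\,\zeta(p)^2M^2\big)^{1/3}}{N^{(2p-1)/3}} .
\end{align*}
\end{theorem}
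The proof is in~\ref{app:cdf}. The bound has no term depending on $n$. We do
not establish the smaller constants stated in~\cite{Anavangot:2024}.

\section{Examples and Discussion}

\subsection{A Smooth Signal with a Large ${\cal L}_1$ Gap}\label{sec:poisson}

Let $0<\rho<1$ and $a[k]=\rho^{|k|}$. Then $f=(1-\rho^2)/|1-\rho\phi_1|^2$ is
the Poisson kernel, which is positive and real analytic. Put
\begin{align*}
\widehat f=f\cdot\frac{|1-\rho^N\phi_N|^2}{(1-\rho^N)^2}
=\frac{1-\rho^2}{(1-\rho^N)^2}\Big|\sum_{k=0}^{L}\rho^k\phi_k\Big|^2 .
\end{align*}
The first expression shows that $\widehat f\ge f$, with equality at the $N$
points $i/N$, $0\le i<N$. The second shows that $\widehat f$ lies in $\TL$ and
has mean $(1+\rho^N)/(1-\rho^N)$. The mean of any element of $\TL$ equals its
average over those $N$ points, so $\widehat f$ is optimal in ${\cal L}_1$. Thus
\begin{align*}
\SA_1=\frac{2\rho^N}{1-\rho^N},\qquad \SA'_1=\frac{2\rho^N}{1-\rho},\qquad
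\frac{\SA'_1}{\SA_1}=1+\rho+\cdots+\rho^L .
\end{align*}
Letting $\rho\to1$ shows that the factor $2L+1$ in \eqref{eq:L1} cannot be
replaced by a number below $L+1$.

\subsection{Effect of the Phases}

Fix $p>1$ and a signal with $|a[k]|=|k|^{-p}$ for all $k\ne0$. Since
$0\le E\le\SA_2$, the ratio $\SA'_2/\SA_2$ lies between $C_0^2/\SA_2$ and
$1+C_0^2/\SA_2$. By \eqref{eq:rate}, it stays bounded as $L\to\infty$ if and
only if $C_0=O(L^{1/2-p})$.

This does happen for suitable signs. The Rudin--Shapiro signs
$\epsilon_k=\pm1$ satisfy $\|\sum_{k=1}^n\epsilon_k\phi_k\|_\infty\le5\sqrt n$
for all $n\ge1$~\cite{Rudin:1959}. Take $a[\pm k]=\epsilon_kk^{-p}$ for
$k\ge1$. Summation by parts gives
\begin{align*}
C_0\le2p\int_N^\infty\Big\|\sum_{N\le k\le x}\epsilon_k\phi_k\Big\|_\infty
\frac{dx}{x^{p+1}}\le20p\int_N^\infty\frac{dx}{x^{p+1/2}}\le40N^{1/2-p}.
\end{align*}
So order optimality of the na\"{i}ve envelope depends on the phases of the
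coefficients, which (A) leaves free.

\subsection{Other Readings of the Original Statement}

In Theorem~\ref{th:main}, $p$ is the decay exponent, as it is in the
computations of~\cite{Anavangot:2024}. One may require in addition that $f$ be
literally $p$-times differentiable. This does not rescue (B), since the signal
in \eqref{eq:small} is a trigonometric polynomial.

It does not rescue (A) either. Suppose that some $p$-times differentiable
signal has $|a[k]|=|k|^{-p}$ for $|k|>L$, where $p>1$. Since
$\sum_{k\ge N}k^{-p}>N^{1-p}/(p-1)$, we may choose $k_0$ with
$\sum_{k=N}^{k_0}k^{-p}\ge N^{1-p}/(p-1)$. Choose $\sigma=\pm1$ with
$\sigma\sum_{|k|>k_0}a[k]\ge0$, and replace $a[k]$ by $\sigma|k|^{-p}$ for
$N\le|k|\le k_0$. Only finitely many phases have changed, so the new signal has
the same smoothness and the same moduli. It satisfies
$C_0\ge|r(0)|\ge2N^{1-p}/(p-1)$, which is the only consequence of positivity
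used in the proof of \eqref{eq:lower}. Hence, for $L\ge13p^2$, the restricted
class is either empty or contains a counterexample to (A).

Finally, the proof of \eqref{eq:lower} bounds $C_0^2/\SA_2$ from below. The
ratio is therefore still unbounded if the common term $E$ is dropped from both
errors, or if norms are used in place of squared norms.

\section{Conclusions}

The optimality theorem for the na\"{i}ve envelope is false in both of its
parts. For coefficients of modulus $|k|^{-p}$ with $p>1$ fixed, the worst-case
loss in squared ${\cal L}_2$ error is a factor of order $L$. For summable,
non-negative and symmetric coefficients, the worst-case loss in ${\cal L}_1$
error also has order $L$, and there is no loss exactly when the tail
frequencies have a common divisor larger than $L$. The CDF rate for the optimal
envelope remains valid under the hypotheses of Theorem~\ref{th:cdf}. We have
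not determined the best factor in \eqref{eq:L1}, which lies between $L+1$ and
$2L+1$.

\appendix
\section{Errors of the Optimal and Na\"{i}ve Envelopes}\label{app:main}

\begin{proof}[Proof of Lemma~\ref{lem:block}]
In block $m$ we have $|k-c_m|\le N/2$, so every denominator in $Q_m$ is at
least $1/2$. The Fourier coefficients of $K$ lie in $[0,1]$. Parseval's
identity therefore gives
\begin{align*}
\big\|K*|Q_m|\big\|_2\le\|Q_m\|_2\le2\|P_m\|_2 .
\end{align*}
Each $K*|Q_m|$ lies in the finite-dimensional space $\TL$, and
$\sum_m\|P_m\|_2\le\sum_k|a[k]|<\infty$. So the series for $g$ converges in
$\TL$ and satisfies the stated bound. By construction
$K*Q_m=\phi_{-c_m}P_m$. Since $K\ge0$,
\[
r=2\operatorname{Re}\sum_mP_m\le2\sum_m|K*Q_m|\le2\sum_mK*|Q_m|=g .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
\underline{\textbf{Case 1}} ($q=2$): If $|a[k]|\le|k|^{-p}$ for $|k|>L$, then
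$P_m$ has $N$ coefficients, each of modulus at most $(mN)^{-p}$. Hence
\begin{align*}
B:=\sum_m\|P_m\|_2\le\zeta(p)N^{1/2-p},\qquad C_0\le2\zeta(p)N^{1-p}.
\end{align*}
Also $E=2\sum_m\|P_m\|_2^2\le2B^2$. By \eqref{eq:opt} and
Lemma~\ref{lem:block}, $\SA_2\le E+16B^2\le18B^2$, which gives the upper bound
in \eqref{eq:rate}. If $|a[k]|=|k|^{-p}$ for $|k|>L$, then
\begin{align*}
\SA_2\ge E\ge2\int_N^\infty x^{-2p}\,dx=\frac{2}{2p-1}N^{1-2p}.
\end{align*}
This completes \eqref{eq:rate}, and \eqref{eq:ratio} follows from
$1\le\SA'_2/\SA_2\le1+C_0^2/E$.

If $a[k]=|k|^{-p}$ for $|k|>L$, then
$C_0\ge r(0)=2\sum_{k\ge N}k^{-p}\ge2N^{1-p}/(p-1)$. Using \eqref{eq:rate} and
$\zeta(p)\le1+\int_1^\infty x^{-p}dx=p/(p-1)$, we obtain
\begin{align*}
\frac{\SA'_2}{\SA_2}\ge\frac{C_0^2}{\SA_2}
\ge\frac{4N}{18(p-1)^2\zeta(p)^2}\ge\frac{2N}{9p^2}.
\end{align*}

\underline{\textbf{Case 2}} ($q=1$): Here $r(t)=2\sum_{k\in S}a[k]\cos2\pi kt$,
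so $\SA'_1=C_0=r(0)=2\sum_{k>L}a[k]$. Let $g$ be feasible. Its $2L+1$ Fourier
coefficients are also Fourier coefficients of the non-negative function $g-r$,
so each has modulus at most $\int_0^1(g-r)=\int_0^1g$. Thus
\begin{align*}
C_0=r(0)\le g(0)\le(2L+1)\int_0^1g ,
\end{align*}
which proves \eqref{eq:L1}.

Suppose that an integer $d>L$ divides every element of $S$. Then $r(i/d)=C_0$
for all integers $i$. For $0<|k|\le L$, the average of $\phi_k$ over the points
$i/d$, $0\le i<d$, is zero. Every feasible $g$ therefore satisfies
\begin{align*}
\int_0^1g=\frac1d\sum_{i=0}^{d-1}g(i/d)\ge C_0 ,
\end{align*}
and $\SA_1=\SA'_1$.

If there is no such integer, then $S$ is non-empty and $\ell=\gcd S\le L$. The
equality $r(t)=C_0$ forces $kt\in\zZ$ for all $k\in S$, and hence
$\ell t\in\zZ$. So the continuous function $r$ is strictly below $C_0$ on the
compact set $J=\{t\in[0,1]:\cos2\pi\ell t\le1/2\}$. Choose $\varepsilon>0$ with
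$r\le C_0-2\varepsilon$ on $J$, and put
\begin{align*}
g(t)=C_0+\varepsilon\big(\cos2\pi\ell t-\tfrac12\big).
\end{align*}
Then $g\in\TL$. On $J$ we have $g\ge C_0-\frac32\varepsilon\ge r$, and off $J$
we have $g\ge C_0\ge r$. So $g$ is feasible, and
$\SA_1\le C_0-\varepsilon/2<\SA'_1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:false}]
If $L\ge13p^2$, then $2p-1\le L$, and \eqref{eq:lower} gives
\[
\SA'_2/\SA_2>26/9>e>(1+1/L)^L\ge(1+1/L)^{2p-1}.
\]
The statement about (B) follows from Theorem~\ref{th:main}(ii), because $L+1$
and $L+2$ are coprime.
\end{proof}

\section{Accuracy of the Envelope CDF}\label{app:cdf}

\begin{proof}[Proof of Theorem~\ref{th:cdf}]
As in~\cite[Appendix~B]{Anavangot:2024}, we compare the two CDFs through the
mean squared error. Removing constraints cannot increase a minimum. So for
either form of the constraint, the upper bound in \eqref{eq:rate} applies, and
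$Z=|Y(T)-X(T)|$ satisfies
\begin{align*}
\eE Z^2=\eE\|Y-X\|_2^2\le18\,\zeta(p)^2N^{1-2p}.
\end{align*}
Fix $x$ and let $\Delta=|F_X(x)-F_Y(x)|$. For every $u>0$,
\begin{align*}
F_X(x-u)-\pP(Z>u)\le F_Y(x)\le F_X(x+u)+\pP(Z>u).
\end{align*}
Since $F_X$ is $M$-Lipschitz, it follows that $\pP(Z>u)\ge\Delta-Mu$. Hence
\begin{align*}
\eE Z^2=\int_0^\infty2u\,\pP(Z>u)\,du
\ge\int_0^{\Delta/M}2u(\Delta-Mu)\,du=\frac{\Delta^3}{3M^2}.
\end{align*}
The two bounds on $\eE Z^2$ give $\Delta^3\le54\,\zeta(p)^2M^2N^{1-2p}$.
\end{proof}

\end{document}
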